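# Computing Equilibrium Solutions to Signomial Programs: Round-Off Error, Unstable Limits, and a Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signomial program is usually solved by writing it as a *reversed geometric program* and repeatedly *condensing* its reversed constraints by geometric or harmonic means. The limits of these methods are *equilibrium solutions*, which need not be locally optimal.

For every exponent matrix and almost every coefficient vector giving a nonempty compact feasible set, sufficiently small random round-off errors almost surely confine both methods, from some step on, to a prescribed neighborhood of the locally optimal solutions. The errors are indispensable. For suitable exponents, the exact methods reach an equilibrium solution that is not locally optimal, for an open set of coefficients and an open set of starting points.

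We also classify the problem of passing from a feasible solution to an approximate equilibrium solution, for rational data, explicitly bounded variables, exponents of polynomial magnitude, and a tolerance written in binary. It is solvable in polynomial time with one reversed binomial constraint. It is PLS-complete with one reversed trinomial constraint or two reversed binomial constraints.

## 1. Introduction

Prototype geometric programming (Ref. 1) is convex in logarithmic variables. Duffin and Peterson (Ref. 2) reduced signomial programs to programs that differ from the prototype only by containing reversed constraints $g(t)\ge1$. They proposed equilibrium solutions as the attainable substitute for optimal solutions, and they made the computation of such solutions their long-term goal. They also gave an equilibrium solution that is not locally optimal, and suggested that round-off error might steer the direct methods of Refs. 3 and 4 away from such points.

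Two questions arise. Do the direct methods find locally optimal solutions? And can any method find equilibrium solutions efficiently?

Condensation remains a standard technique (Ref. 6), but its convergence theory (Refs. 3–5) yields only Kuhn–Tucker points. More is known for other algorithms. Smooth first-order methods avoid strict saddle points from almost every start (Ref. 7), although constraints can destroy this property in particular instances (Ref. 8). For generic nonsmooth problems it has been recovered by damping a proximal iteration (Ref. 9), and by adding noise to a subgradient iteration with vanishing steps (Ref. 11, in the tradition of Ref. 10).

Theorem 3.1 confirms the suggestion of Duffin and Peterson for both undamped direct methods, with round-off modeled by small independent random errors. It assumes a compact feasible set and excludes a null set of coefficients. Its proof adapts the genericity arguments of Ref. 12 and the comparison of two runs used in Ref. 13. Theorem 4.1 shows that random coefficients and a random start, even together, cannot replace the errors.

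On the second question, finding Kuhn–Tucker points over a box is complete for the class CLS (Refs. 15–16). Completeness for the class PLS of all polynomial local search problems (Ref. 14) is known for stationary points and second-order stationary points of functions described by general computations (Refs. 17–18). These results do not limit the number of reversed terms.

Theorems 5.1 and 6.1 locate the exact threshold in that number, for the problem defined in Section 5. In particular, adjoining the single constraint $t_1+t_2+t_3\ge1$ to a prototype program makes that problem as hard as any local search problem. The treatment of crossing paths in the proof comes from Ref. 15. Carrying a number and its complement through a monotone recursion is a device found in Ref. 19. The algorithm rests on the known efficiency of bisection in one variable (see Ref. 20).

Theorem 3.1 gives no bound on the number of steps, Theorem 4.1 uses special exponents, and Theorem 6.1 uses exponentially small tolerances. Apart from standard facts of analysis and nonlinear programming, the proofs rely only on the ellipsoid method (Ref. 21) and on one known PLS-complete problem (Ref. 22).

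## 2. Reversed Geometric Programs and Their Condensations

The indices $1,\dots,n$ are partitioned into blocks $[k]$, $k\in\{0\}\cup P\cup R$. For a set $I$ of block numbers, $[I]$ is the union of the corresponding blocks. Put $z_j=\log t_j$, $j=1,\dots,m$.

**Primal Program A.** Minimize $g_0$ subject to $g_k\le1$, $k\in P$, and $g_k\ge1$, $k\in R$. Here $g_k=\sum_{i\in[k]}u_i$ and

$$u_i=c_i\exp(a_i\cdot z),\quad i\notin[R];\qquad u_i=c_i\exp(-a_i\cdot z),\quad i\in[R],$$

with $c_i>0$ and $a_i\in\mathbb R^m$.

Write $\lambda_k(\delta)=\sum_{i\in[k]}\delta_i$. A vector $\delta\ge0$ is *dual feasible* if $\lambda_0(\delta)=1$ and $\sum_i\delta_ia_i=0$.

**Definition 2.1** (Ref. 2). A feasible $z$ is an *equilibrium solution* if some dual feasible $\delta$ satisfies $\delta_i=u_i/g_0$ on $[0]$, and $\delta_i=\lambda_k(\delta)u_i$ on every other block $[k]$.

Let $G_k=\log g_k$ for $k\notin R$, and $G_k=-\log g_k$ for $k\in R$. All constraints then read $G_k\le0$. With $\pi_i=u_i/g_k$ for $i\in[k]$, we have $\nabla G_k=\sum_{i\in[k]}\pi_ia_i$. Taking $\delta_i=\lambda_k\pi_i$ shows that the equilibrium solutions are the feasible solutions of the Kuhn–Tucker conditions

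$$\nabla G_0+\sum_{k\ne0}\lambda_k\nabla G_k=0,\qquad\lambda_k\ge0,\qquad\lambda_kG_k=0.\tag{1}$$

Let $Yz=(a_i\cdot z)_{i\in[R]}$. Any vector $r=(r_i)_{i\in[R]}$ determines weights $\omega_i$, proportional to $c_ie^{-r_i}$ and summing to one in each reversed block.

**Condensed Program A(r).** Minimize $G_0(z)$ subject to $\hat G_k(z,r)\le0$, $k\in P\cup R$. Here $\hat G_k=G_k$ for $k\in P$, while for $k\in R$

$$\hat G_k=-\sum_{i\in[k]}\omega_i\log(u_i/\omega_i)\qquad\text{or}\qquad\hat G_k=\log\sum_{i\in[k]}\omega_i^2/u_i.$$

The first choice gives the *geometric method* (Ref. 3), and the second the *harmonic method* (Ref. 4).

In both cases $\hat G_k$ is convex in $z$. By the inequalities between means, $\hat G_k-G_k$ is a smooth nonnegative function of the block-$k$ components of $Yz$ and $r$, and it vanishes when those components agree. Its first derivatives therefore vanish there too. Every feasible solution of $A(r)$ is feasible for $A$.

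**Definition 2.2.** A *run* with errors $\xi^0,\xi^1,\dots$ starts at a feasible $z^0$ and takes for $z^{\nu+1}$ any optimal solution of $A(r^\nu)$, where $r^\nu=Yz^\nu+\xi^\nu$. The run is *exact* if all errors are zero.

Thus $\xi^\nu$ represents the relative errors made in evaluating the reversed terms. When the errors are random, $z^{\nu+1}$ is understood to be a measurable function of $\xi^0,\dots,\xi^\nu$. Distances and compactness refer to the variables $z$.

## 3. The Direct Methods in the Presence of Round-Off Error

The following theorem needs no constraint qualification or second-order hypothesis, and it allows the condensed programs to have many optimal solutions.

**Theorem 3.1.** Fix the blocks, the real exponents, and one of the two methods. For almost every coefficient vector $c$, the following holds whenever the feasible set is nonempty and compact.

For each $\eta>0$ there is an $\bar\varepsilon>0$ such that all runs with $|\xi^\nu|\le\bar\varepsilon$ are well defined. If such errors are independent and infinitely many of them have densities, then, from any feasible start, with probability one all but finitely many iterates lie within $\eta$ of the set of locally optimal solutions. If also $|\xi^\nu|\le\varepsilon_\nu$ for constants $\varepsilon_\nu\to0$, then with probability one every limit point is locally optimal.

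We first identify the exceptional coefficients. For $I\subseteq P\cup R$, let $E_I$ be the span of the $a_i$, $i\in[\{0\}\cup I]$. The functions $G_k$, $k\in\{0\}\cup I$, depend only on the orthogonal projection of $z$ onto $E_I$. An *$I$-solution* is a pair $(z,\lambda)\in E_I\times(0,\infty)^I$ with

$$\nabla G_0+\sum_{k\in I}\lambda_k\nabla G_k=0,\qquad G_k=0\quad(k\in I).\tag{2}$$

Its *value* is $G_0(z)$. Each equilibrium solution projects to an $I$-solution, where $I$ is the support of its multipliers.

At an $I$-solution, let $H$ be the Hessian of $G_0+\sum_I\lambda_kG_k$ on $E_I$. Let $J$ be the matrix with rows $\nabla G_k$, $k\in I$, and let $T=E_I\cap\ker J$.

**Lemma 3.1.** Almost every $c$ has the following properties.

(a) At each feasible point, the gradients of the active constraints are linearly independent.

(b) Each $I$-solution is a regular zero of (2). Equivalently, the rows of $J$ are independent and $H$ is nondegenerate on $T$.

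(c) Distinct triples $(I,z,\lambda)$ have distinct values.

(d) If $(z^*,\lambda^*)$ is an $I$-solution and $z\in z^*+E_I^\perp$, then the gradients $\nabla G_k(z)$ with $k\in(P\cup R)\setminus I$ and $G_k(z)=0$ have linearly independent projections onto $E_I^\perp$.

**Proof.** Put $\theta_i=\log c_i$ for $i\notin[R]$ and $\theta_i=-\log c_i$ for $i\in[R]$. Adding a constant to $\theta$ throughout block $k$ adds that constant to $G_k$ and changes no gradient. Sard's theorem, applied to each subfamily of the $G_k$, and Fubini's theorem now give (a).

For (b), regard the left sides of (2) as a map of $(z,\lambda,\theta)$ into $E_I\times\mathbb R^I$. We show that its derivative is onto at each zero. Block shifts produce all of $\{0\}\times\mathbb R^I$. Varying $\theta$ within a block changes that block of $\pi$ in any direction of sum zero, and so produces all differences $a_i-a_{i'}$ within the block. Varying $\lambda$ produces $\nabla G_k$, $k\in I$, and hence $\nabla G_0$ by (2). These vectors span $E_I$. The parametric form of Sard's theorem gives (b).

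The regular solutions lie on countably many smooth local branches parametrized by $\theta$. By (2), the gradient of the value along a branch is the vector $\delta$ with $\delta_i=\lambda_k\pi_i$, where $\lambda_0=1$ and the multipliers outside $\{0\}\cup I$ are zero. The set on which two branches have equal values and unequal gradients is a hypersurface, hence null. Finally, $\delta$ and the value determine $I$, $\lambda$, and all $u_i$ with $i\in[\{0\}\cup I]$. They therefore determine $z\in E_I$. This proves (c).

For (d), fix $\theta$ on $[\{0\}\cup I]$ so that all $I$-solutions are regular. There are then countably many of them. Apply the argument for (a) to the remaining constraints on each affine space $z^*+E_I^\perp$, and use Fubini's theorem again. The exceptional sets are $\sigma$-compact, hence measurable. ∎

For the rest of this section, assume (a)–(d) and a nonempty compact feasible set.

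The equilibrium solutions then form a compact set and have only finitely many values. Indeed, let equilibrium solutions $z^j$ tend to $\bar z$. By (a), their multipliers converge and $\bar z$ is an equilibrium solution. Let $I$ be the support of its multipliers. Projecting (1) onto $E_I^\perp$ and using (d), we see that the multipliers of $z^j$ also have support $I$ for large $j$. Since regular zeros are isolated, $z^j$ and $\bar z$ project to the same $I$-solution.

Let $X_e$ be the set of equilibrium solutions of value $e$. By (c), all its points project to a single $I$-solution $(z^*,\lambda^*)$. When $e$ is fixed, we retain only the components of $r$, $\xi$, and $Yz$ in $[I\cap R]$ in connection with the system

$$\nabla G_0(z)+\sum_{k\in I}\lambda_k\nabla_z\hat G_k(z,r)=0,\qquad\hat G_k(z,r)=0\quad(k\in I),\qquad z\in E_I.\tag{3}$$

The next lemma shows that this system eventually governs every run.

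**Lemma 3.2.** Choose $\eta>0$ and, for each equilibrium value $e$, a neighborhood $\mathcal N_e$ of $(z^*,\lambda^*,Yz^*)$. If $\bar\varepsilon$ is small enough, every run with errors at most $\bar\varepsilon$ is well defined, and there is an $e$ such that, for all large $\nu$:

(i) $z^\nu$ lies within $\eta$ of $X_e$;

(ii) the projection of $z^{\nu+1}$, its multipliers, and $r^\nu$ form a solution of (3) in $\mathcal N_e$.

**Proof.** Consider steps from feasible points $z^j\to\bar z$, with errors tending to zero. By (a), some direction $d$ has $\nabla G_k(\bar z)\cdot d<0$ for all active constraints. If $\bar z$ is not an equilibrium solution, Gordan's theorem lets us require $\nabla G_0(\bar z)\cdot d<0$ as well.

For small $s>0$, the point $\bar z+sd$ is strictly feasible for $A(Y\bar z)$, and hence for the $j$th condensed program when $j$ is large. That program therefore has optimal solutions $z^j_+$ and multipliers. Moreover,

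$$\limsup_jG_0(z^j_+)\le G_0(\bar z),\quad\text{strictly unless }\bar z\text{ is an equilibrium solution.}\tag{4}$$

Let $\gamma>0$ be less than one sixth of every gap between equilibrium values. By (4) and compactness, there are $\bar\varepsilon,\gamma'>0$ with the following property. Every step with error at most $\bar\varepsilon$ is defined and raises $G_0$ by at most $\gamma$. It lowers $G_0$ by at least $\gamma'$ unless it starts within $\gamma$ of an equilibrium value.

Since $G_0$ is bounded, its values along a run visit some interval $[e-\gamma,e+\gamma]$ infinitely often. Each of the conditions $G_0\le e+2\gamma$ and $G_0<e-\gamma$ is preserved by every step. So all late values lie in $[e-\gamma,e+2\gamma]$.

Suppose that the lemma fails. Let $\gamma$ and $\bar\varepsilon$ tend to zero, and choose late steps $z^j\mapsto z^j_+$ that violate (i) or (ii). We may assume that $e$ is fixed, $z^j\to\bar z$, and $z^j_+\to\bar z_+$. Applying (4) to these steps and to the steps following them gives $\bar z,\bar z_+\in X_e$. In particular, (i) holds for large $j$.

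By (d), there is a small $d\in E_I^\perp$ such that $\hat G_k(\bar z+d,Y\bar z)<0$ for all constraints $k\notin I$. The projection of $z^j_+$ tends to $z^*$. Hence, for large $j$, some point of $z^j_++E_I^\perp$ strictly satisfies the constraints $k\notin I$ of the $j$th condensed program.

Take the inner product of that program's Kuhn–Tucker equation with the direction from $z^j_+$ to this point. The blocks in $\{0\}\cup I$ contribute zero. By convexity, every other positive multiplier would contribute a negative amount. So the multipliers outside $I$ vanish. By (b), the remaining multipliers tend to $\lambda^*>0$, and their constraints are therefore active. Thus (ii) also holds for large $j$, a contradiction. ∎

**Proof of Theorem 3.1.** If $H$ is positive definite on $T$, the second-order sufficient conditions make $z^*$ locally optimal on $E_I$ under the constraints in $I$. Every point of $X_e$ is then locally optimal for $A$. By (b), the only other possibility is that $v\cdot Hv<0$ for some $v\in T$. We fix such an $e$ and $v$, and show that Lemma 3.2 selects this $e$ with probability zero when $\mathcal N_e$ is suitably small.

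*Step 1: the linearized iteration.* At $(z^*,Yz^*)$, the Hessian of $\sum_I\lambda_k^*(\hat G_k-G_k)$ is a positive semidefinite form $W$ evaluated at $Y\Delta z-\Delta r$. Put $M=Y^{\mathsf T}WY$. Then $M$ is positive semidefinite, and so is $H+M$, by convexity of the condensed program.

The linearization of (3), with $\Delta r=Yu$ and $\Delta z=u'$, is

$$Hu'+M(u'-u)+J^{\mathsf T}\Delta\lambda=0,\qquad Ju'=0.\tag{5}$$

Let $\mathcal L$ be the space of pairs $(u,u')\in E_I^2$ that satisfy (5) for some $\Delta\lambda$. If such a pair has $Ju=0$, then $d=u-u'$ lies in $T$, and (5) gives $d\cdot Hu'=d\cdot Md$. Therefore

$$u\cdot Hu-u'\cdot Hu'=d\cdot(H+2M)d\ge0.$$

Equality forces $Md=(H+M)d=0$. Then $Hd=0$, so $d=0$ by (b), and (5) and (b) give $u'=0$.

Consequently, for a large constant $K$, the form $Q(u)=u\cdot Hu+K|Ju|^2$ makes $Q(u)-Q(u')$ positive definite on all of $\mathcal L$.

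*Step 2: the nonlinear iteration.* There are a compact neighborhood $\mathcal N_e$ and a constant $b>0$ such that any two solutions of (3) in $\mathcal N_e$ with $\Delta r=Yu$, $u\in E_I$, satisfy

$$Q(\Delta z)\le Q(u)-b|u|^2.\tag{6}$$

Otherwise, take counterexamples with $b\to0$ in shrinking neighborhoods. Since $J^{\mathsf T}$ is injective, $|\Delta\lambda|=O(|u|+|\Delta z|)$. After normalization, a subsequence of the pairs $(u,\Delta z)$ tends to a unit vector $(u,u')\in\mathcal L$ with $Q(u)\le Q(u')$. This contradicts Step 1.

*Step 3: comparison of two runs.* Fix an index $\nu_0$ for which $\xi^{\nu_0}$ has a density, and fix all later errors. Call $r$ *trapped* if there are solutions $(z^{\nu+1},\lambda^{\nu+1},r^\nu)\in\mathcal N_e$ of (3) for all $\nu\ge\nu_0$, with $r^{\nu_0}=r$ and $r^\nu=Yz^\nu+\xi^\nu$ for $\nu>\nu_0$. By compactness, this is a closed condition on $r$ and the later errors jointly.

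We have $Yv\ne0$, because $H+M$ is positive semidefinite. Suppose that two trapped vectors differ by $sYv$, with $s\ne0$. By (6), the differences of the corresponding sequences satisfy $Q(\Delta z^\nu)\le s^2Q(v)<0$ for all $\nu>\nu_0$. So $|\Delta z^\nu|$ is bounded away from zero, and (6) gives $Q(\Delta z^\nu)\to-\infty$. This is impossible in a compact neighborhood.

The trapped set thus meets each line parallel to $Yv$ at most once, and so it is null. Given all the other errors, $r^{\nu_0}$ has a density, so it is trapped with probability zero. A countable union over $\nu_0$ and $e$ completes the proof of the first probabilistic assertion.

If $\varepsilon_\nu\to0$, apply this result to tails of the run with $\eta=1,\frac12,\frac13,\dots$, conditioning on the earlier errors. Every limit point then lies in one of the finitely many compact sets $X_e$ for which $H$ is positive definite on $T$. ∎

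## 4. The Direct Methods in Exact Arithmetic

A condensed program can send an open set of points to a single point. In a symmetric example, that point may be an unstable equilibrium solution, but one expects a change in the coefficients to destroy the coincidence. The following construction uses the same constraints several times, so that the effects of all such changes cancel.

**Theorem 4.1.** For each of the two methods there are rational exponents, a nonempty open set $\mathcal C$ of coefficient vectors, and a nonempty open set $\mathcal Z$ with the following properties. For every $c\in\mathcal C$, the feasible set is compact and contains $\mathcal Z$. In every exact run starting in $\mathcal Z$, each iterate $z^\nu$ with $\nu\ge7$ is an equilibrium solution that is not locally optimal.

**Proof.** For the geometric method, let $p=0$ and $(\mu_3,\mu_4)=(\frac32,\frac43)$. For the harmonic method, let $p=1$ and $(\mu_3,\mu_4)=(3,2)$. Write $S(a)=\log(e^a+e^{-a})$.

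*The program.* The main logarithmic variables are $x,y,\tau_1,\dots,\tau_6$, each restricted to $[-1,1]$. Put $\tau_0=1$ and $\tau_7=-1$. Define linear forms $\sigma_l$ and sets $D_l$ as follows.

| $l$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\sigma_l$ | $x$ | $y$ | $x+y$ | $x-y/2$ |
| $D_l$ | $\{1,4\}$ | $\{1,2,3,5,6\}$ | $\{2,4,6\}$ | $\{3,5\}$ |

Let $o_l=1-\frac12\sum_{\nu\in D_l}(\tau_\nu-\tau_{\nu+1})$. Introduce auxiliary variables $f_1,\dots,f_4,q_3,q_4,d_1,\dots,d_6$, each restricted to $[-100,100]$. Minimize

$$\sum_{l=1}^4f_l+2\cdot10^8\sum_{j=1}^610^{-j}d_j$$

subject to $f_l\ge-10$ for all $l$, and to

$$f_l\ge S(\sigma_l)-20\,o_l\quad(l=1,2),\qquad q_l\ge S(\sigma_l)\quad(l=3,4),\tag{7}$$

$$f_l\ge q_l-\frac{S(\mu_l\sigma_l)}{\mu_l}-20\,o_l\quad(l=3,4),\qquad d_j\ge-S(\tau_j+4\tau_{j-1})\quad(1\le j\le6).\tag{8}$$

After exponentiation, the objective and the bounds are monomials, (7) consists of prototype binomial constraints, and (8) consists of reversed binomial constraints.

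Let $\mathcal C$ be a sufficiently small neighborhood of the resulting coefficient vector. A change of coefficients moves the bounds slightly and replaces each occurrence of $S(a)$ by $S(a+\theta)+\theta'$, with small constants depending on the occurrence. The estimates below leave room for these changes. Let $\mathcal Z$ be a small neighborhood of the strictly feasible point with $x=y=0$, $\tau_j=-0.999$, $q_l=10$, and $f_l=d_j=50$.

*One step.* The weights depend only on $(x,y,\tau)$. Condensation at an argument $a_0$ replaces $-S(a)$ by a convex majorant $\hat S(a)$ with

$$\hat S'(a)=-\tanh\bigl((1+p)a_0-pa\bigr).\tag{9}$$

After the auxiliary variables are eliminated, the condensed program minimizes

$$\sum_l\max\{-10,\ \varphi_l(\sigma_l)-20\,o_l\}+2\cdot10^8\sum_j10^{-j}\hat S_j(\tau_j+4\tau_{j-1}).\tag{10}$$

Here $\varphi_l=S$ for $l=1,2$, and $\varphi_l(\sigma)=S(\sigma)+\hat S(\mu_l\sigma)/\mu_l$ for $l=3,4$, with the small shifts understood. Each $\varphi_l$ is strictly convex and takes values between $-1$ and $6$ on the box. The bounds on the auxiliary variables do not interfere with the elimination.

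*The variables $\tau$ count the steps.* Suppose that the current $\tau_j$ are all close to $\pm1$. In the $j$th term of the second sum in (10), $|a_0|$ is then at least about $3$, while $|a|$ is at most about $5$. So the hyperbolic tangent in (9) has the sign of the current $\tau_{j-1}$ and absolute value above $0.7$.

The next term offsets at most $0.4$ of this in the derivative with respect to $\tau_j$. That derivative of the second sum therefore has absolute value at least $0.3\cdot2\cdot10^{8-j}\ge60$. The first sum is $40$-Lipschitz in $\tau_j$. Hence the new $\tau_j$ lies at the bound that has the sign of the old $\tau_{j-1}$.

It follows that step $\nu$ puts $\tau_j$ at its upper bound for $j\le\nu$ and at its lower bound otherwise. Thus $o_l$ is close to $0$ if $\min(\nu,6)\in D_l$, and close to $1$ if not. In the second case, the $l$th maximum in (10) does not depend on $(x,y)$. Exactly two indices fall under the first case, and their forms $\sigma_l$ are independent. So the step minimizes the two functions $\varphi_l$ separately, provided that the resulting point lies in the box.

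*The cancellation.* Translate $(x,y)$ so that the minimizers of $\varphi_1$ and $\varphi_2$ are zero. For $l=3,4$, the equation $\varphi_l'=0$ equates two hyperbolic tangents, and hence their arguments. By (9), the new $\sigma_l$ is an affine function of the old one, with slope $(1+p)\mu_l/(1+p\mu_l)$. For both methods this gives

$$\sigma_3\mapsto\tfrac32\sigma_3+\alpha,\qquad\sigma_4\mapsto\tfrac43\sigma_4+\beta,$$

where $\alpha$ and $\beta$ are small and depend only on $c$. The run is therefore as follows, and it stays inside the box.

| Step | Indices $l$ | New $(x,y)$ |
|---|---|---|
| 1 | 1, 2 | $(0,\ 0)$ |
| 2 | 2, 3 | $(\alpha,\ 0)$ |
| 3 | 2, 4 | $(\frac43\alpha+\beta,\ 0)$ |
| 4 | 1, 3 | $(0,\ 3\alpha+\frac32\beta)$ |
| 5 | 2, 4 | $(-2\alpha,\ 0)$ |
| 6 and later | 2, 3 | $(-2\alpha,\ 0)$ |

For $\nu\ge7$, the point $z^\nu$ is optimal for the program condensed with its own weights. That convex program is strictly feasible, so $z^\nu$ satisfies (1).

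Finally, keep $y$ and $\tau$ fixed, vary $x$ slightly, and adjust the auxiliary variables continuously so that they remain optimal for the given $(x,y,\tau)$. Up to a constant, the objective of $A$ becomes

$$S(x+\theta)-S(\mu_3x+\theta'')/\mu_3$$

for certain constants $\theta,\theta''$. At $x=-2\alpha$, the two arguments coincide. The first derivative is zero there, and the second is $(1-\mu_3)\operatorname{sech}^2(x+\theta)<0$. So $z^\nu$ is not locally optimal. ∎

## 5. A Polynomial Algorithm for One Reversed Binomial

We turn from the direct methods to arbitrary algorithms. Since equilibrium solutions can be irrational, we allow a small relative change in the coefficients.

**Equilibrium Problem E.** The input consists of:

(i) a program $A$ with rational data, whose prototype constraints include a positive lower bound and an upper bound on each $t_j$;

(ii) a rational point $t^\circ=\exp z^\circ$, promised to be feasible;

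(iii) a rational tolerance $\varepsilon\in(0,1)$.

Find a rational $z$ that is an equilibrium solution for some coefficients $c'$ with $|\log(c_i'/c_i)|\le\varepsilon$ for all $i$.

The *size* $N$ is the binary length of the input plus the largest absolute value of an exponent, rounded up. We measure nonconvexity by

$$\rho=\sum_{k\in R}\bigl(|[k]|-1\bigr).$$

A problem in PLS asks for a local optimum in a finite set, where membership, a starting point, costs, and neighbors are computable in polynomial time. We call Problem E *PLS-complete* on a class of inputs if it reduces to such a problem and every such problem reduces to it.

**Theorem 5.1.** Problem E always has a solution and reduces to a problem in PLS. If $\rho\le1$, it can be solved in time polynomial in $N$.

**Proof.** We use the maximum norm and write $a_+=\max(a,0)$. Put

$$\Phi=G_0+K\sum_{k\ne0}(G_k)_+^2,\qquad K=256N^3/\varepsilon^2.$$

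Suppose that $\Phi(z)\le\Phi(z^\circ)+1$, and let $v=\max_{k\ne0}G_k(z)_+$. The bounds give $\|z\|\le N+v$ and $\|z^\circ\|\le N$. Since $G_0$ is $N^2$-Lipschitz, $Kv^2\le1+N^2(2N+v)$. Hence

$$v\le\varepsilon/8,\qquad\|z\|\le N+1.\tag{11}$$

Choose an integer $B\ge N^2$ of polynomial length with the following properties. On the cube $\|z\|\le N+2$, all $\pi_i$ are at least $1/B$, and $\Phi$ and its derivatives along unit vectors are $B$-Lipschitz. Also, each consistent system $\sum_{i\in U}x_ia_i=b$, with $U\subseteq\{1,\dots,n\}$, has a solution with $\|x\|\le B\|b\|$. The last requirement can be met by Cramer's rule. Let $\gamma=\varepsilon/(32B^3)$.

*Step 1: a sufficient condition.* We claim that a rational $z$ solves Problem E if

$$\Phi(z)\le\Phi(z^\circ)+1,\qquad\|\nabla\Phi(z)\|\le\gamma^{N+1}.\tag{12}$$

Put $\lambda_0=1$ and $\lambda_k=2K(G_k)_+$, so that $\nabla\Phi=\sum_k\lambda_k\nabla G_k$. There are at most $N$ constraints, so some interval $[\gamma^{s+1},\gamma^s)$ with $0\le s\le N$ contains no $\lambda_k$. Let $I=\{k:\lambda_k\ge\gamma^s\}$, which contains $0$. Set $\delta_i=\lambda_k\pi_i$ on the blocks in $I$ and $\delta_i=0$ elsewhere. Then

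$$\Bigl\|\sum_i\delta_ia_i\Bigr\|\le2B\gamma^{s+1},\qquad\delta_i\ge\gamma^s/B\quad(i\in[I]).$$

A correction supported on $[I]$, of norm at most $2B^2\gamma^{s+1}$, gives a vector $\delta'$ with $\sum_i\delta_i'a_i=0$. It changes each component by a relative amount of at most $\varepsilon/16$. So $\delta_i'/\lambda_k(\delta')$ is within a factor $e^{\varepsilon/4}$ of $\pi_i$ on these blocks.

For $k\in I\setminus\{0\}$ we have $0<G_k\le\varepsilon/8$. We can therefore change the coefficients, within the tolerance, so that $u_i=\delta_i'/\lambda_k(\delta')$ on these blocks and $u_i/g_0=\delta_i'/\lambda_0(\delta')$ on $[0]$. By (11), multiplying each remaining block by $e^{\pm\varepsilon/8}$ makes its constraint hold. Now $\delta'/\lambda_0(\delta')$ satisfies Definition 2.1, and the claim follows.

*Step 2: local search.* Let $h=\gamma^{N+1}/(10B)$, and choose a rational $z^1$ within $h$ of $z^\circ$. Fix a polynomial-time approximation $\tilde\Phi$ to $\Phi$ with error at most $h^2$.

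Search among those points of $z^1+h\mathbb Z^m$ in the cube at which $\tilde\Phi\le\tilde\Phi(z^1)$, moving one coordinate at a time by $\pm h$. A local minimum $z$ of $\tilde\Phi$ satisfies the first condition in (12), so by (11) all its grid neighbors lie in the cube. Thus $\Phi(z\pm he_j)\ge\Phi(z)-2h^2$ for each coordinate vector $e_j$. This gives $|\partial_j\Phi(z)|\le(2+B)h$, so (12) holds.

*Step 3: the case $\rho\le1$.* A reversed monomial has an affine $G_k$. A reversed binomial with exponent vectors $a_i,a_{i'}$ has a $G_k$ that is affine on each level hyperplane of $\sigma(z)=(a_i-a_{i'})\cdot z$. Hence there is a nonzero rational linear form $\sigma$ on whose level hyperplanes $\Phi$ is convex. If every reversed $G_k$ is affine, any such form will do.

Choose $j$ to maximize $|\sigma(e_j)|$. For each integer $i$, consider the slice of the cube on which $\sigma(z)=\sigma(z^1+ihe_j)$. The ellipsoid method minimizes a Lipschitz convex function, computable to any accuracy in polynomial time, over a rational polytope in time polynomial in the data and the number of digits required (Ref. 21, Section 4.3). It gives a rational point $z^{(i)}$ of the slice whose value is within $h^2$ of the minimum. Put $V(i)=\tilde\Phi(z^{(i)})$, or $V(i)=\infty$ if the slice is empty.

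Start with integers $i_-<0<i_+$ of polynomial length whose slices are empty. Maintain three increasing integers, with $V$ smallest at the middle one, by repeatedly probing the midpoint of the longer gap. After polynomially many probes we obtain an $i$ with $V(i)\le V(i\pm1)$ and $V(i)\le V(0)$.

The point $z=z^{(i)}$ satisfies the first condition in (12). Moreover, $\Phi(z\pm hd)\ge\Phi(z)-3h^2$ for $d=e_j$ and for each $d=e_l-\sigma(e_l)e_j/\sigma(e_j)$. These directions have norm at most one, so the corresponding derivatives are at most $(3+B)h$ in absolute value. Hence $\|\nabla\Phi(z)\|\le2(3+B)h$, and (12) holds. ∎

## 6. The Intractability of One Reversed Trinomial

The restriction $\rho\le1$ cannot be relaxed unless every problem in PLS is solvable in polynomial time.

**Theorem 6.1.** Problem E is PLS-complete for programs whose only reversed constraint requires a sum of three variables to be at least one. This remains true when the objective is $t_1+t_2$ and all powers of the variables are integers between $-1$ and $3$. The same holds with two reversed binomial constraints in place of the trinomial.

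We reduce from the following PLS-complete problem (Ref. 22; see also Ref. 15).

**Iteration Problem.** A Boolean circuit computes a map $C$ of $\{1,\dots,2^\ell\}$ into itself, with $C(v)\ge v$ for all $v$ and $C(1)>1$. Call $v$ *moving* if $C(v)>v$. Find a moving $v$ for which $C(v)$ is not moving.

Draw the following arcs between points of $\{1,\dots,2^\ell\}^2$:

(i) $(u,v)\to(u,v+1)$, if $u$ is moving and $v<u$;

(ii) $(u,v)\to(u+1,v)$, if $v$ is moving, $v\le u<C(v)$, and either $u=v$ or $u$ is not moving.

At most one arc leaves each point, and one leaves $(1,1)$. A *sink* is a point with an entering arc and no leaving arc. The head of an arc of type (i) is never a sink. The head of an arc of type (ii) is a sink only if $u+1=C(v)$ and $C(v)$ is not moving. So each sink solves the Iteration Problem.

Let $\Omega\subset\mathbb Z^2$ consist of the endpoints and midpoints of the arcs, multiplied by two. Define

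$$\psi(a)=2a_+^2-4(a-\tfrac12)_+^2+2(a-1)_+^2,\qquad\beta(a)=\psi(a+1)-\psi(a),$$

$$F(x)=\sum_{(i,j)\in\Omega}\beta(x_1-i)\,\beta(x_2-j).$$

The function $\psi$ is $C^1$ and rises from $0$ to $1$ on $[0,1]$. The function $\beta$ is even and supported on $[-1,1]$. Its integer translates sum to one, and $\beta'\ne0$ wherever $0<\beta<1$.

The next lemma locates the points where the boundary of $\{F\ge\frac12\}$ obstructs an increase of $x_1+x_2$.

**Lemma 6.1.** There is an absolute rational constant $\vartheta\in(0,\frac14)$ with the following property. If $|F(x)-\frac12|\le\vartheta$ and $\nabla F(x)$ is within $\vartheta$ of the ray $\{-s(1,1):s\ge0\}$, then $x$ lies in a unit grid square having twice a sink as a corner.

**Proof.** A closed unit grid square has one corner $e$ with both coordinates even. The opposite corner is never in $\Omega$, and an adjacent corner is in $\Omega$ only if $e$ is. With $b_l=\beta(x_l-e_l)$, the restriction of $F$ to the square is therefore one of

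$$0,\qquad b_1,\qquad b_2,\qquad b_1b_2,\qquad1-(1-b_1)(1-b_2).$$

Suppose first that $F=\frac12$ and $\nabla F=-s(1,1)$ exactly, with $s\ge0$. The first case is impossible. So are the next two, since exactly one partial derivative is then nonzero.

In the last two cases, both $\partial F/\partial b_l$ are positive and some $b_l$ lies in $(0,1)$. So $\nabla F\ne0$ and $s>0$. Both $b_l$ are then decreasing, which makes $e$ the lower left corner. In the last case two arcs would leave $e/2$, which is impossible. In the remaining case, $e/2$ is a sink.

Up to translation there are only finitely many patterns on a square. Compactness supplies $\vartheta$. ∎

Put $x_l=2^{\ell+5}(\frac14-t_l)$, $l=1,2$. The support of $F$ corresponds to a subset of $[\frac18,\frac14]^2$. The following lemma, proved in the appendix, approximates $F$ by a recursion in which subtraction occurs only at the start.

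**Lemma 6.2.** One can construct in polynomial time rational numbers $\kappa,\eta_0\in(0,1)$ and a recursion

$$w_j=\Psi_j(t_1,t_2,w_1,\dots,w_{j-1}),\qquad j=1,\dots,L,$$

with the following properties.

(i) It begins either with $\Psi_1=1-t_1-t_2$, or with $\Psi_1=1-t_1$ and $\Psi_2=1-t_2$, as we choose. Each later $\Psi_j$ is a polynomial of degree at most three, with at most two terms and with coefficients in $(0,3]$.

(ii) On $[0,\frac25]^2$, all $w_j$ are at most $\frac32$, and $(1-2w_L)/\kappa$ is within $\vartheta/4$ of $F$, both in value and in gradient with respect to $x$.

(iii) Property (ii) persists if each $\Psi_j$ is altered by at most $\eta_0$, in value and gradient, for arguments in $[-2,2]$. The assertions about values need only the bound on values.

**Proof of Theorem 6.1.** In view of Theorem 5.1, only hardness remains. Let $\varepsilon$ be a power of $\frac12$, of polynomial length, that is smaller than both $\eta_0$ and $\kappa$ by a sufficiently large absolute factor.

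*The program.* Minimize $t_1+t_2$ in the variables $t_1,t_2,w_1,\dots,w_L$. For the initial function or functions in Lemma 6.2(i), impose $w_j\ge\Psi_j$. These are the reversed constraints

$$t_1+t_2+w_1\ge1,\qquad\text{or}\qquad t_1+w_1\ge1,\quad t_2+w_2\ge1.$$

For each later $j$, impose the prototype constraint $(\Psi_j+\varepsilon)/w_j\le1$. Finally, impose

$$\tfrac1{16}\le t_l\le\tfrac13,\qquad w_j\ge\varepsilon/4,\qquad w_j\le2\quad(j<L),\qquad w_L\le\tfrac12-\tfrac\kappa4.$$

To obtain a feasible point, take $x=(2,2)$, where $F=1$. Successively give each $w_j$ the least multiple of $\varepsilon$ allowed by its recursive constraint. Lemma 6.2(iii) gives $w_j\le\frac32$ and $(1-2w_L)/\kappa\ge1-\vartheta/4$. So all bounds hold.

*Its equilibrium solutions.* Consider an equilibrium solution for coefficients changed within the tolerance. Write the recursive constraints as $\Psi_j'-w_j\le0$; this rewriting does not affect the Kuhn–Tucker conditions. Each $\Psi_j'$ differs from $\Psi_j$ by $O(\varepsilon)$ in value and gradient. Let $W_j(t_1,t_2)$ be the functions generated by the $\Psi_j'$, and put $\tilde F=(1-2W_L)/\kappa$. Lemma 6.2(iii) applies to them.

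Each $\Psi_j'$ is nondecreasing in its positive arguments $w_i$. By induction, $w_j\ge W_j>0$. The upper bound on $w_L$ then gives $\tilde F\ge\frac12-O(\varepsilon/\kappa)$, so $F(x)>0$. Hence $(t_1,t_2)\in[\frac18,\frac14]^2$, and the bounds on $t_1,t_2$ are inactive. The lower bounds on the $w_j$ are inactive too, because $\Psi_j'\ge\varepsilon e^{-\varepsilon}$.

Let $\mu_j\ge0$ be the multiplier of the $j$th recursive constraint, and $\zeta_j\ge0$ that of the upper bound on $w_j$. Stationarity in $w_j$ gives

$$\mu_j=\zeta_j+\sum_{i>j}\mu_i\,\partial\Psi_i'/\partial w_j.$$

All terms on the right are nonnegative. Thus, if $\mu_i>0$ and $w_j$ occurs in $\Psi_i$, then $\mu_j>0$. By complementary slackness and induction, $w_j=W_j$ whenever $\mu_j>0$. In particular, $\zeta_j>0$ implies $w_j\le\frac32$, and hence $j=L$.

Substitute $w_j=W_j(t_1,t_2)$ into the Lagrangian for all $j$ with $\mu_j>0$. The recursive constraints drop out, and stationarity becomes

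$$(c_1',c_2')+\zeta_L\nabla W_L=0,$$

where $c_1',c_2'=1+O(\varepsilon)$ are the coefficients of the objective. So $\zeta_L>0$. Consequently $\tilde F=\frac12+O(\varepsilon/\kappa)$, and $\nabla_x\tilde F=-s(c_1',c_2')$ for some $s>0$.

Since $\nabla F$ is bounded by an absolute constant, so is $s$. The hypotheses of Lemma 6.1 therefore hold. From the output $z$ we approximate $x$ and test the few grid points near it. One of them yields a sink, and so solves the Iteration Problem. ∎

**Corollary 6.1.** Fix the number and the sizes of the reversed blocks. Problem E is solvable in polynomial time if $\rho\le1$, and it is PLS-complete if $\rho\ge2$.

Indeed, if $\rho\ge2$, then some block has at least three terms or two blocks have at least two. The prescribed sizes are reached by splitting terms into equal parts and adjoining reversed constraints that are never active. The preceding proof is unaffected.

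## 7. Appendix

We prove Lemma 6.2. It depends on an elementary estimate for the propagation of errors, in which arguments carry the maximum norm and gradients the sum norm.

**Lemma 7.1.** Suppose that the inputs and all values of a recursion $w_j=\Gamma_j(\text{inputs},w_1,\dots,w_{j-1})$, $j\le L$, lie in $[-B,B]$. For arguments in $[-B-1,B+1]$, let each $\nabla\Gamma_j$ be bounded by $\Lambda\ge2$ and $\Lambda$-Lipschitz. Alter each $\Gamma_j$ there by at most $\eta\le\Lambda^{-3L}$ in value and gradient. Then each $w_j$, and each of its partial derivatives with respect to the inputs, changes by at most $\Lambda^{3L}\eta$. The conclusion about values needs only the bound on values.

**Proof.** Let $d_j$ and $d_j'$ be the largest changes in values and derivatives through step $j$, with $d_0=d_0'=0$. Induction gives $d_j\le\Lambda d_{j-1}+\eta\le(\Lambda^j-1)\eta$, so the arguments remain in the permitted range. The unaltered derivatives are at most $\Lambda^j$. Hence

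$$d_j'\le(\Lambda+\eta)d_{j-1}'+(\eta+\Lambda d_{j-1})\Lambda^{j-1}\le2\Lambda d_{j-1}'+\Lambda^{2j-1}\eta,$$

and $d_j'\le\Lambda^{3j}\eta$ follows by induction. ∎

**Proof of Lemma 6.2.** We pass through three recursions.

*Step 1: an exact recursion for $F$.* We allow constants, sums, products, and the operation $a\mapsto a|a|$. These generate $a_+^2$, $\psi$, and $\beta$. The inputs are $2t_1-1$ and $2t_2-1$. On the given domain, $|x_l|\le2^{\ell+3}$.

Fix a coordinate $x_l$ and a residue $q\in\{0,1,2,3\}$. Start with $y=x_l-q+2+2^{\ell+4}$, which lies in $[0,2^{\ell+5}]$. For $k=\ell+2,\dots,0$, perform

$$d=y-4\cdot2^k,\qquad b_k=2\psi(d+\tfrac12)-1,\qquad y\leftarrow b_kd.$$

The number $b_k\in[-1,1]$ has the sign of $d$, and it equals $\pm1$ when $|d|\ge\frac12$. After step $k$, we have $0\le y\le4\cdot2^k$.

If the initial distance from $y$ to $4\mathbb Z$ is at least $\frac12$, then every $b_k$ is $\pm1$ and the distance is preserved. The signs $b_k$ then determine the integer $i\equiv q\pmod4$ nearest to $x_l$, by undoing the reflections. If the initial distance is less than $\frac12$, it remains so. In both cases the final $y$ satisfies

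$$\beta(y-2)=\sum_{i\equiv q\ (\mathrm{mod}\ 4)}\beta(x_l-i),\tag{13}$$

and in the second case both sides vanish.

For each of the sixteen pairs of residues, take a Boolean circuit of polynomial size that recovers $(i,j)$ from the signs and tests membership in $\Omega$. Evaluate it on the numbers $(1+b_k)/2$, using products for conjunctions and $1-a$ for negations. Its values lie in $[0,1]$, and its output is correct whenever both factors (13) are nonzero.

Multiply the output by these two factors, and sum over the pairs of residues. The result is exactly $F$. The recursion has polynomial length, and its values are bounded by some $B=2^{O(\ell)}$.

*Step 2: a recursion within $[-1,1]$.* We now allow only constants in $(-1,1)$, products, averages of two numbers, and

$$f(a)=(3a-a^3)/2.$$

These operations preserve $[-1,1]$. Let $f_k$ be the $k$th iterate of $f$, and put $\kappa=(2/3)^k$. We represent each number $u$ of Step 1 by approximately $\kappa u$. Inputs and constants are represented exactly.

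Put $\phi(v)=\kappa^{-1}f_k(\kappa^2v)$. Since $|f_j(a)|\le(3/2)^j|a|$ on $[-1,1]$, we have, for $\kappa^2|v|\le1$,

$$1\ge\phi'(v)=\prod_{j=0}^{k-1}\bigl(1-f_j(\kappa^2v)^2\bigr)\ge1-\kappa^2v^2,\qquad\phi(0)=0.\tag{14}$$

From $\kappa u$ and $\kappa v$ we can form $\kappa^2uv$. By multiplying their average by $2\kappa$, we can also form $\kappa^2(u+v)$. Applying $f_k$ gives $\kappa\phi(uv)$ and $\kappa\phi(u+v)$. In the same way we can form $\kappa\phi\bigl(u^2f_{2k}(\kappa u)\bigr)$, which will represent $u|u|$.

To justify the last choice, observe that for $0<a\le1$,

$$\frac{1-f(a)}{f(a)}=\frac{1-a}{a}\cdot\frac{2-a-a^2}{3-a^2}\le\frac23\cdot\frac{1-a}{a}.$$

Thus $1-f_{2k}(a)\le\kappa^2/a$. Since $f_{2k}$ is increasing and concave on $[0,1]$,

$$0\le f_{2k}'(a)\le\frac2a\bigl(1-f_{2k}(a/2)\bigr)\le\frac{4\kappa^2}{a^2}.$$

By these inequalities and oddness, $u^2f_{2k}(\kappa u)$ differs from $u|u|$ by at most $\kappa|u|$ in value and $6\kappa$ in derivative, provided that $\kappa|u|\le1$.

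Together with (14), this shows that each operation of Step 1 is reproduced with error at most $\kappa B^{O(1)}$ in value and gradient. By Lemma 7.1, a polynomially large $k$ makes the final output equal to $\kappa\hat F$, where $\hat F$ is within $\vartheta/8$ of $F$ in value and gradient.

*Step 3: removal of subtraction.* Represent each number $a$ of Step 2 by the pair $a^\pm=(1\pm a)/2$, whose members lie in $[0,1]$. Constants become pairs of positive constants, and averages become averages. The other two operations become

$$(ab)^\pm=a^+b^\pm+a^-b^\mp,\qquad f(a)^\pm=(a^\pm)^3+3(a^\pm)^2a^\mp.$$

If $w_1=1-t_1-t_2$, the two inputs are represented by $(t_1,\ t_2+w_1)$ and $(t_2,\ t_1+w_1)$. If $w_1=1-t_1$ and $w_2=1-t_2$, they are represented by $(t_1,w_1)$ and $(t_2,w_2)$.

List all these quantities in order of computation, ending with $w_L=(\kappa\hat F)^-$. Then $(1-2w_L)/\kappa=\hat F$, and (i) and (ii) hold with room to spare. Finally, apply Lemma 7.1 to this last recursion, with $B=1$ and an absolute constant $\Lambda$. Taking for $\eta_0$ a sufficiently small constant multiple of $\kappa\Lambda^{-3L}$ gives (iii). ∎
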